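# Maximal Classes of Large VC-Dimension over Large Domains Take Every Size from $2^{d+1}+2$ to Sauer's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concept class is VCD-maximal if adding any concept increases its VC-dimension. We determine all possible sizes of such classes when the VC-dimension $d$ is sufficiently large and the number $m$ of instances is at least $2^{\alpha d}$, for an absolute constant $\alpha$. The sizes are exactly the integers from $2^{d+1}+2$ to Sauer's bound $\sum_{i=0}^d\binom mi$.

For every $d\ge2$ and every $m\ge 2(d+2)^6$, we show that all sizes between a threshold depending only on $d$ and Sauer's bound occur.

The main tool is a construction, for large $d$, of small VCD-maximal classes in which many instances label exactly one edge of the one-inclusion graph. Other classes can be substituted for these instances without destroying maximality. The construction combines teaching sets of size $d$ with random permutations.

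*Keywords:* VC-dimension, Sauer's bound, maximal classes, saturation, teaching sets

## 1. Introduction

By the theorem of Sauer (1972) and Shelah (1972), a class of VC-dimension $d$ over $m$ instances has at most $\Phi_d(m)=\sum_{i=0}^d\binom mi$ concepts. A class of this size cannot be enlarged without increasing its VC-dimension. Smaller classes can have the same property, and all such classes are called *VCD-maximal*. Every class is contained in a VCD-maximal class of the same VC-dimension. They are therefore the classes that a general sample compression scheme, or a general bound on teaching complexity, has to handle (Floyd and Warmuth, 1995; Samei et al., 2014).

This paper asks which numbers are sizes of VCD-maximal classes. For $d=1$, the only size is $m+1$ (Dudley, 1985). For $d\ge2$, earlier work concentrated on the smallest size. Dudek et al. (2013) proved that it is $10$ for $d=2$ and $m\ge4$. Samei et al. (2014) determined it when $m-d$ is fixed and $m$ is large. They also characterized the instances that can be duplicated without losing maximality. Frankl et al. (2022) placed the smallest size between $2^{d+1}$ and $4^{d+1}$ for $m\ge 2d+2$. For antichains, the set of all sizes of maximal families has been studied by Griggs et al. (2021), and it has gaps. We know of no earlier description of the corresponding set for VC-dimension $d\ge2$.

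Our main result, Theorem 1, is such a description for all sufficiently large $d$ and all $m\ge2^{\alpha d}$: a VCD-maximal class with $N$ concepts exists if and only if
$$2^{d+1}+2\le N\le\Phi_d(m).$$
In particular, the lower bound $c^d$ with $c>2$ requested in Problem 3 of Frankl et al. (2022) does not hold. Theorem 2 covers every $d\ge2$ and needs only polynomially many instances, but it leaves out an initial range of sizes whose length depends on $d$.

The difficulty is to control the size exactly, since a small change to a maximal class may allow many new concepts to be added. For large sizes, we use local modifications of a Hamming ball, each of which loses exactly one concept. For small sizes, we use *sockets*, which are instances labeling exactly one edge of the one-inclusion graph. Substituting a suitable class for a socket preserves maximality and changes the size by a known amount. Section 3 derives both theorems from the existence of small classes with many sockets, and Section 4 constructs these classes.

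## 2. Preliminaries

A *concept* on a finite instance space $X$ is a subset of $X$, identified with its indicator function. A *concept class* is a set $C\subseteq 2^X$. The elements of the restriction $C|_S$ are the *patterns* of $C$ on $S$. The set $S$ is *shattered* if all $2^{|S|}$ patterns occur, and $\mathrm{VCD}(C)$ is the largest size of a shattered set.

Throughout, $d\ge2$ and
$$k=d+1,\qquad D=2^d,\qquad K=2^k=2D.$$
A concept $f$, possibly belonging to $C$, is *addable* if $\mathrm{VCD}(C\cup\{f\})\le d$. We call $C$ *$d$-maximal* if it is VCD-maximal of VC-dimension $d$, that is, if $\mathrm{VCD}(C)=d$ and $C$ contains every addable concept.

A set of $k$ instances is *critical* if exactly one pattern on it is missing. If $\mathrm{VCD}(C)\le d$, then a concept is addable exactly when it avoids the missing pattern of every critical set.

Two concepts of $C$ that differ only on $x$ form an *edge* labeled $x$. An instance is *rigid* if it labels no edge, and it is a *socket* if it labels exactly one edge.

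We use two earlier results.

**Proposition 1.** (Samei et al., 2014, Theorem 5) *Adding any number of copies of a rigid instance to a $d$-maximal class gives a $d$-maximal class of the same size.*

**Proposition 2.** (Frankl et al., 2022, constructions proving Theorem 2) *For every $d\ge2$, there is a $d$-maximal class on $2d+2$ instances that has a rigid instance.*

All constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. The sizes of VCD-maximal classes

In this section we prove the following two theorems, using one construction that is postponed to Section 4.

**Theorem 1.** *There are constants $d_0$ and $\alpha$ such that the following holds for all $d\ge d_0$ and $m\ge2^{\alpha d}$. A $d$-maximal class with $N$ concepts on $m$ instances exists if and only if $2^{d+1}+2\le N\le\Phi_d(m)$.*

**Theorem 2.** *Let $d\ge2$, $n_d=2(d+2)^6$ and $m\ge n_d$. For every integer $N$ with $\Phi_d(n_d)\le N\le\Phi_d(m)$, there is a $d$-maximal class with $N$ concepts on $m$ instances.*

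### 3.1. A lower bound

The next proof extends the argument that Dudek et al. (2013) gave for $d=2$.

**Proposition 3.** *For $d\ge2$, every $d$-maximal class on $m\ge d+2$ instances has at least $K+2$ concepts.*

*Proof.* Suppose $C$ is $d$-maximal and $|C|\le K+1$. Some set is critical, so $|C|\ge K-1$.

We first show that each instance takes each value on at least $D$ concepts. Suppose that $x$ is $0$ on fewer than $D-1$ concepts. Then no critical set contains $x$, so $C$ is closed under flipping $x$. This gives $|C|\le 2(D-2)$, a contradiction.

Suppose next that $x$ is $0$ on exactly $D-1$ concepts. Every critical set containing $x$ then misses a pattern with $x=0$. Hence $C$ is closed under setting $x$ to $1$. On a set avoiding $x$, there are therefore at most $|C|-(D-1)\le D+2<K-1$ patterns. So every critical set contains $x$, and all $2^{m-1}>D+2$ concepts with $x=1$ are addable. This is again a contradiction. The value $1$ is treated symmetrically.

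Now let $S$ be critical, with missing pattern $\mu$. Choose one concept for each pattern that occurs on $S$, and call the remaining concepts *surplus*. There are at most two of them. For each $x\in S$, only $D-1$ chosen concepts take the value $\mu(x)$, so some surplus concept takes it too. No concept agrees with $\mu$ on all of $S$. Thus there are exactly two surplus concepts, and the subsets $S_1,S_2$ of $S$ on which they differ from $\mu$ are nonempty and disjoint.

In particular, $|C|=K+1$ is odd. Let $f$ assign to each instance its majority value. On $S$, the concept $f$ differs from $\mu$ exactly on $S_1\cup S_2$, hence in at least two places. This holds for every critical set, so $f$ and all concepts at distance one from $f$ belong to $C$.

Fix a critical set $S$ and flip $f$ on an instance outside $S$. This gives a second concept of $C$ with pattern $f|_S$, so a surplus concept has this pattern. Then $S_1\cup S_2$ equals $S_1$ or $S_2$, which is impossible. $\square$

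### 3.2. Large classes

Let $B_i(Z)$ be the class of all subsets of $Z$ of size at most $i$. For $d=2$, the local modification in the next proof is one of the two ten-concept maximal classes on four instances counted by Samei et al. (2014).

**Lemma 1.** *Let $|Z|=n\ge d+2$, and let $j$ be an integer with $0\le j\le\binom nd\big/\binom{d+2}2^2$. There is a $d$-maximal class $G$ on $Z$ with $B_{d-1}(Z)\subseteq G$ and $|G|=\Phi_d(n)-j$.*

*Proof.* First consider $T=\{1,\dots,d+2\}$. Let $G_T$ consist of all subsets of $T$ except the complements of
$$\{1\},\ \{2\},\ \{3\},\ \{4\},\ \{1,2\},\ \{3,4\},\ \{1,y\}\quad(5\le y\le d+2).$$
Among the excluded sets there is exactly one edge with each label, and these edges cover all excluded sets. Hence every $k$-subset of $T$ is critical, and $G_T$ is $d$-maximal. Each missing pattern has exactly $d$ ones. Moreover, $G_T$ contains $T$ and $B_{d-1}(T)$, and $|G_T|=|B_d(T)|-1$.

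Choose $j$ subsets of $Z$ of size $d+2$, called *blocks*, any two of which share at most $d-1$ elements. This can be done greedily, because each block rules out at most $\binom{d+2}2\binom{n-d}2$ of the $\binom n{d+2}$ candidates. Obtain $G$ from $B_d(Z)$ by replacing $B_d(T)$ with a copy of $G_T$ on every block $T$. Then $|G|=\Phi_d(n)-j$.

Let $|S|=k$. Suppose first that $S$ lies in a block $T$. Every concept of $G$ containing $d$ elements of $T$ belongs to $G_T$. So $S$ is critical for $G$, with the same missing pattern as for $G_T$.

If $S$ lies in no block, then no concept contains $S$. Every other pattern on $S$ occurs, since a $d$-subset of $S$ either belongs to $G$ or equals $S\cap T$ for a block $T\in G$. So $S$ is critical in this case too, and $\mathrm{VCD}(G)=d$.

Let $f$ be addable. If $|f|\ge k$, then every $k$-subset of $f$ lies in a block. Two such subsets sharing $d$ elements lie in the same block, so $f$ lies in a single block. An addable subset of a block $T$ belongs to $G_T$. Finally, every set of size at most $d$ that lies in no block belongs to $G$. $\square$

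To keep the size fixed while adding instances, we need a rigid instance. We obtain one from a layered product, modeled on the identity $B_d(Y\cup Z)=\bigcup_i B_i(Y)\times B_{d-i}(Z)$.

*Proof of Theorem 2.* Let $A$ be the class of Proposition 2, on a set $Y$. Put $A_d=A$. For $i=d-1,\dots,0$, let $A_i$ be an inclusion-maximal subclass of $A_{i+1}$ of VC-dimension at most $i$. In particular, $|A_0|=1$. Take $G$ from Lemma 1 on a set $Z$ disjoint from $Y$, and define
$$C=(A_0\times G)\ \cup\ \bigcup_{i=1}^d A_i\times B_{d-i}(Z).$$
Then $C|_Y=A$ and $C|_Z=G$, and a rigid instance of $A$ is rigid in $C$.

Let $S\subseteq Y$ and $T\subseteq Z$ have sizes $i$ and $k-i$, where $1\le i\le d$. Every concept containing $T$ has its $Y$-part in $A_{i-1}$, which does not shatter $S$. Thus $\mathrm{VCD}(C)=d$.

Let $(a,b)$ be addable. Then $a\in A$ and $b\in G$. Choose the least $i$ with $a\in A_i$. If $(a,b)\notin C$, then $i\ge1$ and $b$ has a subset $T$ of size $k-i$. The class $A_{i-1}\cup\{a\}$ shatters some set $S$ of size $i$.

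The patterns on $S\cup T$ that do not contain $T$ all occur in $A_i\times B_{d-i}(Z)$. Those that contain $T$ are supplied by $(a,b)$ together with $A_{i-1}\times\{T\}$ if $i\ge2$, or together with $A_0\times\{b\}$ if $i=1$. This contradicts addability, so $C$ is $d$-maximal.

The size of $C$ is $h(n)-j$, where $h(n)=\sum_{i=0}^d|A_i|\binom n{d-i}$. By Sauer's bound,
$$\Phi_d(n)\le h(n)\le\Phi_d(n+2d+2)$$
and
$$h(n)-h(n-1)\le\sum_{i=0}^{d-1}\Phi_i(2d+2)\binom{n-1}{d-1-i}=\Phi_{d-1}(n+2d+1).$$
For $n\ge n_d-2d-2$, we have $\Phi_{d-1}(n+2d+1)\le2\binom{n+2d+1}{d-1}\le4\binom n{d-1}$. Therefore
$$(2d+2)\,\Phi_{d-1}(n+2d+1)\le\frac{8d(d+1)}{n-d+1}\binom nd\le\binom nd\Big/\binom{d+2}2^2. \tag{1}$$

Let $n$ range from $n_d-2d-2$ to $m-2d-2$. By (1), the sizes $h(n)-j$ include all integers from $\Phi_d(n_d)$ to $\Phi_d(m-2d-2)$. Proposition 1 brings the number of instances up to $m$.

The remaining sizes are within $(2d+2)\Phi_{d-1}(m)$ of $\Phi_d(m)$. By (1), Lemma 1 with $n=m$ provides them. $\square$

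### 3.3. Small classes

The following lemma explains the use of sockets.

**Lemma 2.** *Let $C$ be $d$-maximal on $X$, with a socket $x$. Let $B$ be a class on a nonempty set $Z$ disjoint from $X$. Suppose that $\mathrm{VCD}(B)\le d$, and that $B$ contains $\emptyset$, $Z$ and every concept addable to it. Then there is a $d$-maximal class $C'$ on $(X\setminus\{x\})\cup Z$ with*
$$|C'|=|C|+|B|-2.$$
*Every instance of $X\setminus\{x\}$ labels equally many edges in $C$ and $C'$.*

*Proof.* Let $c$ be the common restriction to $X\setminus\{x\}$ of the two ends of the edge labeled $x$. Replace $x$ by $|Z|$ copies of itself, and then add all concepts $c\cup b$ with $b\in B$. The resulting class $C'$ has the stated size. Its restriction to $Z$ is $B$. For every $z\in Z$, its restriction to $(X\setminus\{x\})\cup\{z\}$ is a copy of $C$.

All concepts of $C'$ that are nonconstant on $Z$ agree outside $Z$. So no shattered set contains two instances of $Z$ and an instance outside $Z$, and $\mathrm{VCD}(C')=d$. For the same reason, an edge with label outside $Z$ has both ends constant on $Z$. This proves the last assertion.

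Let $f$ be addable to $C'$. Its restriction to each copy of $C$ belongs to that copy. If $f$ is constant on $Z$, this gives $f\in C'$. Otherwise, $f|_{X\setminus\{x\}}$ has both of its extensions in $C$, so it equals $c$. Since $f|_Z\in B$, we again have $f\in C'$. $\square$

The construction that we need is the following. It is proved in Section 4.

**Theorem 3.** *For all sufficiently large $d$ and all $0\le j\le k^2$, there is a $d$-maximal class with $K+2+j$ concepts on at most $2^{O(d)}$ instances that has $j$ sockets and a rigid instance.*

*Proof of Theorem 1.* Necessity follows from Proposition 3 and Sauer's bound. By Theorem 2, it remains to realize the sizes $K+2\le N\le\Phi_d(n_d)$.

For $n\ge1$, let $I_n$ be the class of binary words $b_1\cdots b_n$ such that $0b_1\cdots b_n$ changes value at most $d$ times. It has $\Phi_d(n)$ concepts and contains both constant words. It misses the pattern $1010\cdots$ on every set of $k$ positions. By Sauer's bound, it satisfies the hypotheses on $B$ in Lemma 2.

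Put $a_n=\Phi_d(n)-1$. Then $a_1=1$ and $a_{n+1}\le2a_n+1$. Subtracting the largest possible $a_n$ from a positive integer therefore at least halves it. Hence $N-K-2$ is a sum of $j=O(d\log d)$ terms $a_n$ with $n\le n_d$. For large $d$, we have $j\le k^2$.

Take the class of Theorem 3 with $j$ sockets. For each term $a_n$, use Lemma 2 to substitute $I_n$ for one socket, which adds $a_n-1$ concepts. The result is a $d$-maximal class with $N$ concepts, at most $2^{O(d)}$ instances and a rigid instance. For a sufficiently large constant $\alpha$, Proposition 1 extends it to any $m\ge2^{\alpha d}$. $\square$

## 4. VCD-maximal classes with sockets

In this section we prove Theorem 3, so $d$ is assumed to be sufficiently large. We fix the concepts first and then choose the instances.

One part of the construction forces every addable concept to agree with some concept $r$ on a *teaching set* for $r$, that is, on a set of instances distinguishing $r$ from all other concepts. Another part spreads this agreement to the remaining instances. Finally, random permutations prevent the parts from jointly shattering $k$ instances.

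### 4.1. Frames and matchings

Let $F=\mathbf F_2^k$ and $R=F\cup\{p,q\}$, where $p$ and $q$ are two new elements. We call the elements of $R$ *rows* and the functions $R\to\{0,1\}$ *columns*. An indexed family of columns is an instance space on which each row is a concept.

A column *splits* a pair of rows if it takes both values on it. It splits a matching if it splits all its pairs. It is *balanced* on a set if it takes both values equally often there.

For $t\in F\setminus\{0\}$, a *$t$-pair* is a set $\{z,z+t\}\subseteq F$. A matching is *$(t,c)$-close* if all but at most $c$ of its pairs are $t$-pairs. A column is *$(t,c)$-tame* if it takes each value at least $D$ times and splits all but at most $c$ of the $D$ $t$-pairs.

A *frame* is a surjection $\lambda:R\to\mathbf F_2^d$, viewed as a family of $d$ columns. Its values are *labels*, and its fibers are *cells*. We write $\mathbf 0$ and $\mathbf 1$ for the two constant labels.

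**Lemma 3.** *Suppose that a class contains all rows, and that its instances include a column $x$ and the columns of a frame $\lambda$. Suppose that $x$ is constant on a cell $P$ and nonconstant on every other cell. If an addable concept $f$ agrees with the rows of $P$ on $\lambda$, then it agrees with them on $x$.*

*Proof.* Otherwise, $f$ supplies the only pattern on these $k$ instances that the rows do not supply. $\square$

A *quad* is a set of four rows with two different partitions into pairs, called its *long* pairs and its *short* pairs. We *place* a quad by giving one short pair a label $\mu$ and the other the label $\mu+\mathbf 1$. Every coordinate then splits both long pairs. The *standard $(s,t)$-quads* are the cosets of $\langle s,t\rangle$, with the $s$-pairs long and the $t$-pairs short.

We will use the following observation. If a column is balanced on the union of two disjoint pairs, then these are the long pairs of a quad whose short pairs are split by the column.

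For a row $r$, an *$r$-matching* consists of $D-1$ disjoint pairs in $R\setminus\{r\}$. It leaves three further rows unmatched. Two $r$-matchings $M,M'$ are *linked* if $R$ can be partitioned into $D/2-1$ quads and six rows $r,u_1,u_2,u_3,w_1,w_2$ so that
$$M=\{\text{long pairs}\}\cup\{\{w_1,w_2\}\},\qquad M'=\{\text{short pairs}\}\cup\{\{u_1,u_2\}\}.$$
This relation is symmetric.

Such a partition gives a *link frame* from $M$ to $M'$. Give $r$ the label $\mathbf 0$, and give $u_1,u_2,u_3$ the label $\mathbf 1$. Place the quads on the other $D/2-1$ pairs of complementary labels. Give $w_1,w_2$ the two labels of one quad. Every column of this frame splits $M$ and takes each value at least $D$ times. The set $\{r\}$ is a cell, and every other cell contains a pair of $M'$.

In the next lemma, it is essential that the bound for $M$ does not depend on $c$.

**Lemma 4.** *Let $s,t\in F$ be distinct and nonzero, let $x$ be $(t,c)$-tame, and let $r\in R$. There are linked $r$-matchings $M,M'$ such that $M$ is $(s,3)$-close, $M'$ is $(t,2c+1)$-close, and $x$ splits $M'$.*

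*Proof.* Start with all standard $(s,t)$-quads. Discard one of them, chosen to contain $r$ if $r\in F$. Also discard those containing a $t$-pair not split by $x$. At most $4c+6$ rows lie outside the retained quads, and we group these further.

We only form quads on which $x$ is balanced. So whenever $2n$ rows remain, each value occurs on them between $n-1$ and $n+1$ times. The number $n$ is always odd.

While $n\ge7$, we can form a balanced quad from two $s$-pairs avoiding $r$. Indeed, at least $n-2$ such pairs remain. If no two had a balanced union, then at most one would be split, and the others would all be constant with the same value. That value would occur at least $2n-5>n+1$ times.

When ten rows remain, form one more balanced quad avoiding $r$, with arbitrary long pairs. In all new quads, choose the short pairs so that $x$ splits them.

When six rows remain, both values occur on the five rows other than $r$. Choose a split pair $\{u_1,u_2\}$ among them, and name the other three rows arbitrarily. At most three pairs of $M$ are not $s$-pairs. At most $2c+1$ pairs of $M'$ lie outside the retained standard quads. $\square$

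**Lemma 5.** *For every $c$ there is a $c'\ge c$, independent of $d$, with the following property. Let $a,b\in F$ be distinct and nonzero. Let $M$ be a $(b,c)$-close $r$-matching, and let $M^*$ be an $r$-matching that is $(a,c)$-close or $(b,c)$-close. Then there is a sequence of $r$-matchings from $M$ to $M^*$, alternately $(b,c')$-close and $(a,c')$-close, in which consecutive matchings are linked.*

*Proof.* Choose any pair $\{w_1,w_2\}\in M$ and any naming $u_1,u_2,u_3$ of the unmatched rows. Group the other pairs of $M$ into quads, using standard $(b,a)$-quads wherever possible. At most $c+2$ cosets of $\langle a,b\rangle$ cannot be used. This gives an $(a,2c+3)$-close matching $M'$ linked to $M$. The same construction works with $a$ and $b$ interchanged. After increasing $c$, we may therefore assume that $M^*$ is $(b,c)$-close.

The matching $M'$ is also linked to the matching obtained from $M$ by replacing $\{w_1,w_2\}$ with $\{w_1,u_3\}$. Thus two steps suffice to exchange any matched row with any unmatched row other than $r$.

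At most three exchanges create a given pair $\{v,v'\}\in M^*\setminus M$ without disturbing the pairs shared with $M^*$. First make $v'$ unmatched, if necessary. Next, if $v$ is unmatched, move it into a pair not in $M^*$. Finally, exchange the partner of $v$ with $v'$.

Since $|M^*\setminus M|\le2c+1$, the number of exchanges is bounded in terms of $c$. So is the closeness parameter of every matching in the sequence. $\square$

### 4.2. The construction

Let $e_1,\dots,e_k$ be the unit vectors of $F$, and put
$$a=e_1+\dots+e_k,\qquad b=e_4,\qquad g=e_5,\qquad V=\langle e_1,e_2,e_3,a,b,g\rangle.$$
Then $|V|=64$. Choose distinct rows $r_1,\dots,r_j$ and distinct vectors $t_1,\dots,t_j\in F\setminus V$.

The instances are divided into *components* of five kinds. Each component has a set of $O(1)$ *exceptional* rows, including $p$ and $q$. Its other rows are *ordinary*.

**The root.** Define $\rho:R\to F$ by
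$$\rho(p)=e_1,\qquad\rho(q)=e_2,\qquad\rho(0)=e_3,\qquad\rho(z)=z\ \text{ otherwise}.$$
The root consists of the $k$ coordinates of $\rho$, and its exceptional set is $V\cup\{p,q\}$. Note that the pattern $0$ is missing.

For $i\in\{1,2,3\}$, omitting coordinate $i$ gives a frame $\rho^i$. Two of its cells have three rows, namely those whose labels are obtained from the other two of $e_1,e_2,e_3$. All other cells have two rows, and the ordinary cells are $e_i$-pairs. Choose one pair in each cell, and let $M_i$ be the resulting matching.

A *start* is a pair $\sigma=(i,P)$, where $P$ is a two-row cell of $\rho^i$. For every pattern on the root, there is a start $(i,P)$ such that the pattern agrees with $P$ on $\rho^i$. Indeed, two of its first three bits are equal, and we omit the remaining one.

Assign to each start three *key cosets* of $V$, disjoint from $V\cup P$, so that different starts share at most one key coset. There are $n=K/64$ cosets and at most $3D$ starts, and each chosen triple rules out at most $3n$ triples. Since $9Dn<\binom{n-2}3$, a greedy choice succeeds.

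Let $E_\sigma$ be the union of $V$, the coset meeting $P$, and the three key cosets. Thus $256\le|E_\sigma|\le320$ and $P\subseteq E_\sigma\cup\{p,q\}$.

**Selectors.** There is one selector for each start $\sigma=(i,P)$. Its purpose is to decide between the two rows of $P=\{r,r'\}$. Its exceptional set is $E_\sigma\cup\{p,q\}$.

Let $u_1,u_2$ be the two rows not covered by $M_i$. Inside the key cosets, choose pairwise disjointly four rows $o,o',v,v'$, a coset $W$ of $\langle e_i,g\rangle$, and one $g$-pair from each key coset. We call the last three the *key pairs*.

Write $\varepsilon_1,\varepsilon_2,\dots$ for the unit vectors of $\mathbf F_2^d$. Choose a set $\Lambda$ of $|E_\sigma|/2$ labels that contains $\langle\varepsilon_1,\dots,\varepsilon_4,\mathbf 1\rangle$ and is closed under adding $\mathbf 1$. Define $\lambda$ on the ordinary rows by placing the standard $(g,b)$-quads on the labels outside $\Lambda$. Map the exceptional rows other than $v,v'$ two-to-one onto $\Lambda$, subject to the following conditions.

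- $\lambda(r)=\lambda(o)=\mathbf 0$ and $\lambda(r')=\lambda(o')=\varepsilon_1$.
- $\lambda(u_2)=\lambda(u_1)+\mathbf 1$.
- The two $e_i$-pairs of $W$ have labels $\varepsilon_4$ and $\varepsilon_4+\varepsilon_1+\mathbf 1$.
- The two rows of each key pair have the same label.

These conditions concern disjoint sets of rows and need only nine labels, so they can be met. Finally, put $\lambda(v)=\varepsilon_3$ and $\lambda(v')=\varepsilon_2+\varepsilon_3+\mathbf 1$.

Obtain the frame $\lambda_r$ from $\lambda$ by flipping the second coordinate on $o$. Obtain $\lambda_{r'}$ by flipping it on $o'$ instead. The selector consists of the $d+1$ columns of these two frames. We call their common first coordinate the *switch* and the other columns *guards*. The following properties are immediate.

- **(S1)** In $\lambda_r$, the set $\{r\}$ is a cell, and there is a $(b,160)$-close $r$-matching with a pair in every other cell. The same holds for $\lambda_{r'}$ and $r'$.
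- **(S2)** Every guard is balanced on $R$, is $0$ on $P$, and splits $\{u_1,u_2\}$. It splits all ordinary $g$-pairs and both $g$-pairs of $W$.
- **(S3)** The switch splits $P$ and is constant on $W$. Every column of the selector is constant on each key pair.

**Relays.** For each start $\sigma=(i,P)$ and each guard $y$ of its selector, there is one relay. It is a frame with exceptional set $E_\sigma\cup\{p,q\}$.

By (S2), the $D-1$ pairs of $M_i\setminus\{P\}$ contain $D-2$ zeros and $D$ ones of $y$. So the pairs with values $11$ outnumber those with values $00$ by one, and the number of split pairs is even. Hence all but one of these pairs can be grouped into quads, as long pairs, so that $y$ splits all short pairs. By (S2), we may use standard $(e_i,g)$-quads on $W$ and on all ordinary rows.

Give $P$ the label $\mathbf 0$ and $\{u_1,u_2\}$ the label $\mathbf 1$. Place the quads on the other labels. Give the rows of the leftover pair the two labels of an exceptional quad other than $W$. This frame has the following properties.

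- **(R1)** Each of its columns is balanced on $R$, is $0$ on $P$, and splits $M_i\setminus\{P\}$.
- **(R2)** The set $P$ is a cell, and $y$ is nonconstant on every other cell.
- **(R3)** All ordinary $g$-pairs and both $g$-pairs of $W$ are cells.

**Socket columns.** For $1\le l\le j$, one component consists of a single column $y_l$ that splits all $t_l$-pairs and $\{p,q\}$. Its exceptional set is $\{p,q\}$.

**Links.** Let $c_1$ be the constant $c'$ of Lemma 5 for $c=160$, and let $c_2=2c_1+3$. The allowed *types* $(s,t)$ are $(b,a)$ and
$$(a,t)\quad\text{for } t\in\{b,g,e_1,e_2,e_3,t_1,\dots,t_j\}.$$
Consider any type $(s,t)$, any row $r$, and any linked $r$-matchings $M,M'$ such that $M$ is $(s,c_1)$-close and $M'$ is $(t,c_2)$-close. We include one link frame from $M$ to $M'$ as a component, *except when $t=t_l$ and $r=r_l$ for some $l$*. This omission is what will make $y_l$ a socket.

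The ordinary rows of a link are those in its standard $(s,t)$-quads, excluding the quad whose labels are given to $w_1,w_2$. At most $c_1+c_2$ quads are nonstandard, so only $O(1)$ rows are exceptional.

This completes the list of components. For fixed $c$, there are $K^{O(1)}$ $(t,c)$-close $r$-matchings. Hence the number of instances is $K^{O(1)}$.

Every column is $(t,c_1+1)$-tame for the second entry $t$ of some allowed type. We can take $t=a$ for the root, $t=g$ for selectors, $t=e_i$ for relays, $t\in\{a,b\}$ for links, and $t=t_l$ for $y_l$.

**Shuffling.** Each component has a subgroup $H\le F$, listed in Table 1, such that its ordinary rows form a union of $H$-cosets. For each of its columns $x$, there is a linear form $\chi_x$ on $H$ with
$$x(z+h)=x(z)+\chi_x(h)\qquad\text{for all ordinary } z\text{ and all }h\in H. \tag{2}$$
We say that $x$ *detects* $h$ if $h\in H$ and $\chi_x(h)=1$.

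| Component | $H$ | Vectors detected by its columns |
|---|---|---|
| root | $\langle e_1,e_2,e_3,a\rangle$ | elements of $H$, depending on the column |
| selector | $\langle g,b\rangle$ | $g,\ g+b$ |
| relay of a start $(i,P)$ | $\langle e_i,g\rangle$ | $e_i,\ e_i+g$ |
| link of type $(s,t)$ | $\langle s,t\rangle$ | $s,\ s+t$ |
| $y_l$ | $\langle t_l\rangle$ | $t_l$ |

*Table 1: The subgroups associated with the components.*

Independently for each component, choose a uniformly random permutation $\gamma$ of its ordinary rows that commutes with translations by $H$. Thus $\gamma$ permutes the cosets at random and translates each by an independent random element of $H$. Let $\gamma$ fix the exceptional rows, and replace each column $x$ of the component by $x\circ\gamma$.

Shuffling preserves equation (2), the values on exceptional rows, the number of ones in each column, and the cells of all frames defined above. So all the properties established so far hold for every outcome.

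Let $C$ consist of the rows, viewed as concepts, together with $j$ *twins*. The twin of $r_l$ differs from $r_l$ only on $y_l$.

### 4.3. Maximality

**Lemma 6.** *For every outcome of the shuffling, each concept addable to $C$ belongs to $C$.*

*Proof.* Let $f$ be addable. Choose a start $\sigma=(i,P)$ such that $f$ agrees with $P$ on $\rho^i$.

By (R1) and Lemma 3, $f$ is $0$ on every column of every relay of $\sigma$. By (R2) and Lemma 3, it is then $0$ on every guard of $\sigma$. Let $r$ be the row of $P$ with which $f$ agrees on the switch. Then $f$ agrees with $r$ on $\lambda_r$.

Call an $r$-matching *reliable* if $f$ agrees with $r$ on every instance that splits it. By (S1) and Lemma 3, some $(b,160)$-close $r$-matching is reliable.

Suppose that $M$ is reliable and that there is a link from $M$ to $M'$ for the row $r$. All columns of that link split $M$, so $f$ agrees with $r$ on them. By Lemma 3, $M'$ is reliable. Lemma 5 now shows that all $(a,3)$-close and all $(b,3)$-close $r$-matchings are reliable.

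Let $x$ be any instance, with $x\ne y_l$ if $r=r_l$. Then $x$ is $(t,c_1+1)$-tame for a type $(s,t)$ whose links are present for $r$. Lemma 4 gives linked $r$-matchings $M,M'$ such that $M$ is $(s,3)$-close, $M'$ is $(t,c_2)$-close, and $x$ splits $M'$. Since $M$ is reliable, so is $M'$. Hence $f$ agrees with $r$ on $x$.

Thus $f$ is $r$ or its twin. $\square$

### 4.4. The VC-dimension

It remains to find an outcome in which no $k$ instances are shattered. For a set $S$ of columns, let $\pi(S)$ be the number of patterns that the rows of $R$ induce on $S$. A *part* of $S$ is a nonempty intersection of $S$ with a component. The *kernel* of a part $B$ is the subgroup $\bigcap_{x\in B}\ker\chi_x$ of that component's group $H$.

**Lemma 7.** *For sufficiently large $d$, some outcome of the shuffling has the following property. Every set $S$ of $k$ columns with $\pi(S)\ge K-k$ has a part $B$, with kernel $G$, such that*

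1. *$|B|=k-\dim G$, and*
2. *every nonzero element of $G$ is detected by a column of $S\setminus B$.*

*Proof.* Conditions 1 and 2 do not depend on the outcome. Fix a set $S$ with no such part. We will show that
$$\Pr[\pi(S)\ge K-k]\le\exp(-\Omega(K/k^5)). \tag{3}$$
There are only $K^{O(k)}$ choices of $S$, so the lemma then follows by a union bound. We may assume that $\pi(S)\ge K-k$ for at least one outcome.

Let $S_1,S_2,\dots$ be the parts of $S$, with $S_1$ largest. Denote their groups, kernels and permutations by $H_i,G_i,\gamma_i$, and put $\nu_i=2^{k-|S_i|}$. Then $\nu_i\ge\sqrt K$ for $i\ge2$.

Our assumption has two consequences. First, at most $\nu_i+k+2$ rows share any one pattern on $S_i$. This holds in an outcome with $\pi(S)\ge K-k$, and shuffling does not change these multiplicities. Second, $|G_1|\le\nu_1$. Otherwise each ordinary $G_1$-coset would carry at most $\nu_1\le|G_1|/2$ patterns on $S$, giving $\pi(S)\le K/2+O(1)$.

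Consider two rows that are ordinary for the component of $S_i$ and lie in different $H_i$-cosets. The permutation $\gamma_i$ sends them to a uniformly random pair of this kind. By the Cauchy–Schwarz inequality, an ordinary row agrees on $S_i$ with at least $\nu_i(1-O(1/K))$ ordinary rows on average. Exactly $|G_i|$ of them lie in its own coset. Thus our two rows agree on $S_i$ with probability at least
$$2^{-|S_i|}\left(1-\frac{|G_i|}{\nu_i}-O(1/K)\right). \tag{4}$$
For $i\ge2$, the expression in parentheses is $1-O(K^{-1/2})$.

Say that a row *collides* if another row has the same pattern on $S$. We claim that all but $O(k)$ rows collide with probability $\Omega(k^{-2})$. Let $O_S$ be the set of rows ordinary for all components meeting $S$. It omits only $O(k)$ rows.

*Case 1: $|G_1|\le\nu_1/2$.* Fix $z\in O_S$, and let $Z=O_S\setminus\bigcup_i(z+H_i)$. Let $Y$ count the rows of $Z$ that agree with $z$ on $S$. By (4) and independence, $\mathbf E\,Y\ge1/2-o(1)$.

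A given row of $Z$ is counted with probability at most
$$\theta=\prod_i\frac{\nu_i+k+2}{K-O(1)}=O(k/K).$$
Two rows of $Z$ that lie in different $H_i$-cosets for every $i$ are both counted with probability at most $\theta^2$. There are $O(kK)$ other ordered pairs, including the diagonal, and each is counted with probability at most $\theta$. Hence $\mathbf E\,Y^2=O(k^2)$, and
$$\Pr[Y>0]\ge(\mathbf E\,Y)^2/\mathbf E\,Y^2=\Omega(k^{-2}).$$

*Case 2: $|G_1|=\nu_1$.* Here $S_1$ satisfies condition 1. So some nonzero $h\in G_1$ is detected by no column of $S$. Since $|G_1|\le16$, at most four columns lie outside $S_1$.

Let $z,z+h\in O_S$. These rows agree on every part with $h\in H_i$. On each other part, they agree with at least the probability in (4). Hence they agree on $S$ with probability at least $1/16-o(1)$. This proves the claim.

If $n$ rows collide, then $\pi(S)\le K+2-n/2$. The claim therefore gives
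$$\mathbf E\,\pi(S)\le K-\Omega(K/k^2).$$

We finish with the standard martingale argument for random permutations. Reveal the permutations $\gamma_i$ one coset at a time, in at most $kK$ steps. For any two choices at one step, their completions can be paired so that they differ on at most two cosets. Each step thus changes the conditional expectation of $\pi(S)$ by at most $32$. By the inequality of Azuma (1967),
$$\Pr[\pi(S)\ge\mathbf E\,\pi(S)+\tau]\le\exp\!\left(-\frac{\tau^2}{2\cdot32^2\,kK}\right).$$
Taking $\tau=K-k-\mathbf E\,\pi(S)=\Omega(K/k^2)$ gives (3). $\square$

**Lemma 8.** *For an outcome as in Lemma 7, $\mathrm{VCD}(C)=d$.*

*Proof.* Every frame is shattered, so $\mathrm{VCD}(C)\ge d$. Suppose that $C$ shatters a set $S$ of $k$ instances. A twin can contribute a new pattern only if its socket column belongs to $S$. Hence $\pi(S)\ge K-k$.

Let $B$ and $G$ be given by Lemma 7. Since $|B|\ge k-4$, the part $B$ is not a socket column. If $B$ comes from a link, selector or relay, then $\dim G=1$. In these cases $|B|=d$, and the remaining column $x$ detects the nonzero element of $G$.

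*$B$ comes from a link of type $(s,t)$.* Then $B$ is the whole frame, and it has a cell $\{r\}$. For $S$ to be shattered, $r$ must have a twin that differs from it on $x$. So $r=r_l$ and $x=y_l$ for some $l$. Since $x$ detects $t$, we have $t=t_l$. But these links were omitted.

*$B$ comes from a selector.* The two versions of the second coordinate differ on only two rows. If both belonged to $B$, we would have $\pi(S)\le K/2+2$. So $B$ is one of the two frames in (S1), and it has a one-row cell. The column $x$ detects $b$, so it is not a socket column. Hence $S$ is not shattered.

*$B$ comes from a relay of a start $\sigma=(i,P)$.* Then $x$ detects $g$. By Table 1, it belongs to the selector of some start $\sigma'$. It suffices to find a cell of $B$ on which $x$ is constant.

If $\sigma'=\sigma$, we take $P$ when $x$ is a guard, and a $g$-pair of $W$ when $x$ is the switch. If $\sigma'\ne\sigma$, then at most one key coset of $\sigma'$ is a key coset of $\sigma$, and at most one meets $P$. So one of the three is disjoint from $E_\sigma$. Its key pair is a cell of $B$ by (R3), and $x$ is constant on it by (S3).

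*$B$ comes from the root.* The set $B$ contains a coordinate with index greater than $3$. So $G$ is spanned by those of $e_1,e_2,e_3$ whose coordinates are absent from $B$. By condition 1, no other coordinate is absent.

If $G$ is trivial, then $S$ is the root, which misses the pattern $0$. If $\dim G\ge2$, then $G$ contains a sum $e_i+e_{i'}$ of two distinct unit vectors. No column outside the root detects such a sum, contrary to condition 2. If $G=\langle e_i\rangle$, then $B=\rho^i$ and the remaining column detects $e_i$. It therefore belongs to a relay of some start $(i,P)$, and by (R1) it is constant on the cell $P$. Again $S$ is not shattered. $\square$

*Proof of Theorem 3.* Fix an outcome as in Lemma 7. By Lemmas 6 and 8, $C$ is $d$-maximal. It has $K^{O(1)}=2^{O(d)}$ instances.

By Lemma 4, every row is a one-row cell of a link of type $(a,b)$ and of a link of type $(b,a)$. So any two rows differ on at least two link columns. It follows that $|C|=K+2+j$, and that the only edges of $C$ join the rows $r_l$ to their twins. Thus $y_1,\dots,y_j$ are sockets, and every other instance is rigid. $\square$

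## 5. Conclusions

For sufficiently large $d$ and $m\ge2^{\alpha d}$, maximality restricts the size of a class of VC-dimension $d$ only through the two bounds $2^{d+1}+2$ and $\Phi_d(m)$. This is in sharp contrast to $d=1$, where maximality determines the size. Teaching sets play a central role in the proof, because each link frame is a teaching set of size $d$ for a row and forces the values of that row on further instances.

Two questions remain open. First, we have not computed $d_0$. For $2\le d<d_0$ and large $m$, our results do not decide which sizes between $2^{d+1}+2$ and $\Phi_d(n_d)$ occur. Second, Theorem 2 needs only polynomially many instances, whereas our classes with sockets use exponentially many. It would be interesting to know whether the sizes form an interval for all $d\ge2$ and all $m\ge d+2$.

## References

Azuma, K., 1967. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 357–367.

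Dudek, A., Pikhurko, O., Thomason, A., 2013. On minimum saturated matrices. *Graphs and Combinatorics* 29, 1269–1286. arXiv:0909.1970.

Dudley, R. M., 1985. The structure of some Vapnik-Chervonenkis classes. In: *Proceedings of the Berkeley Conference in Honor of J. Neyman and J. Kiefer*. Wadsworth, pp. 495–508.

Floyd, S., Warmuth, M. K., 1995. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning* 21, 269–304.

Frankl, N., Kiselev, S., Kupavskii, A., Patkós, B., 2022. VC-saturated set systems. *European Journal of Combinatorics* 104, 103528. arXiv:2005.12545.

Griggs, J. R., Kalinowski, T., Leck, U., Roberts, I. T., Schmitz, M., 2021. The saturation spectrum for antichains of subsets. arXiv:2106.02226.

Samei, R., Semukhin, P., Yang, B., Zilles, S., 2014. Algebraic methods proving Sauer's bound for teaching complexity. *Theoretical Computer Science* 558, 35–50.

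Sauer, N., 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 145–147.

Shelah, S., 1972. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics* 41, 247–261.
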